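# The Computational Price of Taxonomy Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The taxonomy supplied with a large category system is seldom the best one for top-down classification. We study what it costs an efficient learner to predict as well as the best edited version of it. We give a deterministic polynomial-time kernel algorithm that competes with all taxonomies at once. Suppose the competitor prunes any set of nodes and moves $r$ subtrees, and that its weights have total norm $B$ and largest node norm $b$. The algorithm then pays $\tilde O(B^2+rb^2)$, whatever the depth and degrees, with only polylogarithmic dependence on the number of classes. With unlimited computation, $\tilde O(B^2+r)$ suffices. We prove that a polynomial gap is unavoidable under the bipartite planted clique conjecture. We also show that the exponent of $b$ is optimal if an explicit Gaussian detection problem is hard, and we prove that this problem defeats low-degree tests.

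**Keywords:** Hierarchical classification, Taxonomy adaptation, Mistake bounds, Statistical-computational gaps

## 1. Introduction

Web directories and patent collections arrange their categories in trees. A top-down classifier uses such a tree to share parameters, since one weight vector at an internal node serves every class below it. Whether this helps depends on the tree, which was usually drawn for human readers. A practitioner who distrusts it has three options:

- *prune* it, replacing some internal nodes by their children;
- *rewire* it, moving classes or subtrees to new parents;
- *discard* it, and use a flat classifier or a tree built from the data.

### 1.1 Prediction Accuracy

Babbar et al. (2016) found that selective pruning can improve on both the full hierarchy and the flat classifier, and that trees built from scratch did much worse. Their analysis measures a top-down classifier by the total norm $B$ of its weights. The natural goal is therefore to learn from about $B^2$ examples, where $B$ is the norm needed on the *best* edited taxonomy.

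### 1.2 Computational Complexity of Adaptation

Statistically, this goal is easy, because an edit takes few bits to describe. The obstacle is computation. Already $k$ siblings can be pruned in $2^k$ ways, which led Babbar et al. to greedy heuristics. We ask which edits a polynomial-time learner can compete with, and at what price.

## 2. Contributions and Related Work

### 2.1 Contributions

For data separated with margin one, we obtain the following mistake bounds, up to logarithmic factors.

| Competitor | Unlimited time | Polynomial time |
|---|---|---|
| any pruning | $B^2$ | $B^2$ |
| any pruning and $r$ moves | $B^2+r$ | $B^2+rb^2$ |

The last column is our main result, Theorem 1. It is unconditional and extends to non-separable data through the hinge loss. The algorithm knows none of $r$, $B$ and $b$. Its predictor compares classes in pairs and is not itself a tree. When an actual pruned tree is required, Theorem 2 finds one whose margin is within a factor $2K$ of the optimum, for $K$ classes.

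Our lower bounds are conditional. Under the bipartite planted clique conjecture, the price $b^2$ of a move cannot be lowered to $b^{1-\varepsilon}$ (Theorem 3). Under a hardness hypothesis introduced here, it cannot be lowered to $b^{2-\varepsilon}$ (Theorem 4). Theorem 5 gives unconditional evidence for that hypothesis, but we do not derive it from a standard assumption.

### 2.2 Related Work

Pruning heuristics are due to Wang and Lu (2010), Babbar et al. (2016) and Naik and Rangwala (2017). Rewiring heuristics are due to Tang et al. (2006) and Naik and Rangwala (2016). To our knowledge, none has a guarantee relative to the best edited taxonomy. Helmbold and Schapire (1997) compete with the best pruning of a decision tree, where pruning means truncating subtrees.

The closest guarantee is that of Daniely et al. (2012). They show that binary trees of halfspaces in $\mathbb R^d$ have sample complexity $\tilde\Theta(dK)$ and are essentially contained in the flat linear class. Combined with random projection, this learns separable i.i.d. data efficiently from $\tilde O(Kb^2)$ examples, which matches our bound at $r=K$. It gains nothing from parameter sharing or from a nearly correct taxonomy. Theorem 1 replaces $K$ by the number of moves.

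Our algorithm builds on known tools. Hazan et al. (2012) use recursive decompositions of triangular matrices for online matrix prediction. Foster et al. (2018) turn the trace-exponential supermartingale into an online algorithm. Charging a split to its smaller side is the usual heavy-path argument.

For the lower bounds, Daniely et al. (2013) turn a sample-efficient learner into a test. Padding a planted instance with self-generated copies follows an idea of Kothari et al. (2023). Efficient learning with hidden row types goes back to Goldman and Warmuth (1995). Tests of low coordinate degree are studied by Hopkins (2018) and Kunisky (2024). Their failure does not imply hardness in general (Mao, 2026).

Section 3 presents the algorithm and its analysis, Section 4 treats pruning, and Section 5 proves the lower bounds.

## 3. Competing with Every Edited Taxonomy

### 3.1 Notation

Let $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. A taxonomy is a rooted tree with leaf set $\mathcal Y$ in which every internal node has at least two children. A non-root node $v$ has parent $\pi(v)$, siblings $\mathfrak S(v)$ and set of leaves $L(v)$.

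Let $\Phi$ map inputs into the unit ball of a Hilbert space $\mathbb H$. Weights $W=(w_v)$ on the non-root nodes define the top-down margin
$$g_W(x,y)=\min_{v:\,y\in L(v)}\ \min_{v'\in\mathfrak S(v)}\langle w_v-w_{v'},\Phi(x)\rangle .$$
We write $B^2=\sum_v\|w_v\|^2$ and $b=\max\{1,\max_v\|w_v\|\}$.

Number the classes from left to right in the given taxonomy $\mathcal H$.

**Definition 1** *A taxonomy $\mathcal T$ has $r$ blocks if some left-to-right order of its leaves arises by cutting $1,\dots,K$ into at most $r$ intervals and permuting these intervals.*

Pruning a node preserves the leaf order, and so does inserting a node above consecutive siblings. Moving a subtree creates at most three new adjacencies. Hence any number of such prunings and insertions, interleaved with $j$ moves, yields a taxonomy with $3j+1$ blocks. Every taxonomy has $K$ blocks. Throughout this section,
$$Q=B^2+rb^2 .$$

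Let $\ell=\lceil\log_2K\rceil+1$, and let $\mathcal I$ be the set of dyadic intervals of $\{1,\dots,2^{\ell-1}\}$. Each point lies in $\ell$ of them. Each interval is a disjoint union of at most $2\ell$ of them.

### 3.2 A decomposition of top-down classifiers

For $y\ne y'$, let $v(y,y')$ be the child of their lowest common ancestor that contains $y$. Put $\delta(y,y')=w_{v(y,y')}-w_{v(y',y)}$. Then
$$\langle\delta(y,y'),\Phi(x)\rangle\ge g_W(x,y).\tag{1}$$
We split $\delta$ into a part of small Euclidean norm and a part with a small factorization. Both are indexed by $\mathcal I$, which does not depend on $\mathcal T$.

**Lemma 1** *Let $\mathcal T$ have $r$ blocks. There are vectors $U_{JJ'}\in\mathbb H$, linear maps $F_J:\mathbb R^{\mathcal I}\to\mathbb H$ and vectors $h_J\in\mathbb R^{\mathcal I}$, for $J,J'\in\mathcal I$, such that*
$$\delta(y,y')=N(y,y')-N(y',y),\qquad N(y,y')=\sum_{J\ni y,\ J'\ni y'}(U_{JJ'}+F_Jh_{J'}),$$
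*and:*

1. $\sum_{J,J'}\|U_{JJ'}\|^2\le64\ell^3Q$;
2. $\sum_J\|F_J\|_F^2\le32\ell^3Q$ *and* $\max_J\|F_J\|_F^2\le16\ell^2b^2$;
3. $\|h_J\|^2\le\ell$, *and* $h_J\neq0$ *only for at most $2\ell r$ pairwise disjoint intervals $J$.*

**Proof** *Rectangles.* Let $\bar L(v)=L(\pi(v))\setminus L(v)$ and define
$$(S_v,O_v,\omega_v)=\begin{cases}(L(v),\bar L(v),w_v)&\text{if }|L(v)|\le|\bar L(v)|,\\(\bar L(v),L(v),-w_v)&\text{otherwise.}\end{cases}$$
Set $N(y,y')=\sum_v\omega_v\mathbb 1[y\in S_v,\ y'\in O_v]$. The pair $(y,y')$ lies in $L(v)\times\bar L(v)$ exactly when $v=v(y,y')$. Exchanging the sides of a rectangle and negating its vector leaves $N(y,y')-N(y',y)$ unchanged. So this difference equals $\delta(y,y')$.

We use two facts.

(a) Each pair $(y,y')$ lies in at most two rectangles $S_v\times O_v$, since $v$ must be $v(y,y')$ or $v(y',y)$.

(b) Each class $y$ lies in at most $2\ell$ sets $S_v$. Indeed, let $y\in S_v$, let $u=\pi(v)$, and let $c$ be the child of $u$ containing $y$. Then $L(c)\subseteq S_v$, so $|L(c)|\le|L(u)|/2$. At most $\log_2K$ ancestors $u$ have this property. For each of them, $v$ is either $c$ or the unique child holding more than half of $L(u)$.

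*Atoms.* Split the blocks into at most $2\ell r$ dyadic intervals, called atoms, and rank the atoms in the leaf order of $\mathcal T$. An interval of that order consists of a run of consecutively ranked atoms and at most two subintervals of other atoms. Each of $S_v$ and $O_v$ is a union of at most two such intervals. It is therefore a disjoint union of at most two runs and at most $8\ell$ further dyadic intervals, called fragments.

Let $P_v$ be the resulting partition of $S_v$ into atoms and fragments. By (b), and since $\ell\ge2$,
$$\sum_v|P_v|\,\|w_v\|^2\le8\ell B^2+(2\ell r)(2\ell)b^2\le4\ell^2Q.\tag{2}$$
Partition the set of ranks of the atoms in the runs of $O_v$ into a family $R_v$ of at most $4\ell$ dyadic intervals.

*The two parts.* With $e_I$ the standard basis of $\mathbb R^{\mathcal I}$, define
$$U_{JJ'}=\sum_{v:\ J\in P_v,\ J'\text{ a fragment of }O_v}\omega_v,\qquad F_Je_I=\sum_{v:\ J\in P_v,\ I\in R_v}\omega_v .$$
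For an atom $J$ let $h_J=\sum_{I\ni\operatorname{rank}(J)}e_I$, and otherwise let $h_J=0$. The $U$ terms count the pairs with $y'$ in a fragment of $O_v$. The $Fh$ terms count those with $y'$ in a run of $O_v$. This gives the formula for $N$, and item 3 is immediate.

By (a), each of the two displayed sums has at most two terms. Hence
$$\sum_{J,J'}\|U_{JJ'}\|^2\le16\ell\sum_v|P_v|\|w_v\|^2,\qquad\|F_J\|_F^2\le8\ell\sum_{v:\,J\in P_v}\|w_v\|^2 .$$
Items 1 and 2 follow from (2) and (b). □

### 3.3 The algorithm and its mistake bound

In each of $m$ rounds, the learner sees $x_t$, predicts a class, and is told $y_t$. Let $s=\lceil\log_2m\rceil+1$ and $\Lambda=\ell+s$. The *scales* are $n=1,2,4,\dots,2^{s-1}$.

The state consists of a vector $\theta$, a self-adjoint operator $\Theta_n$ for each scale, and a counter $M_J$ for each $J\in\mathcal I$. All start at zero. For a class $y$, put
$$p_y=\sum_{J\ni y}e_J,\qquad a_y^n=\sum_{J\ni y}e_{J,\lfloor M_J/n\rfloor},$$
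where the $e_{J,i}$ are orthonormal. Thus, at scale $n$, an interval is replaced by a fresh *copy* after $n$ uses.

For a triple $(x,y,y')$, define
$$z=(p_y\otimes p_{y'}-p_{y'}\otimes p_y)\otimes\Phi(x),$$
$$Z_n=(a^n_y\otimes\Phi(x))(a^n_{y'})^\top-(a^n_{y'}\otimes\Phi(x))(a^n_y)^\top,\qquad A_n=\frac1{2\ell\sqrt n}\begin{pmatrix}0&Z_n\\Z_n^\top&0\end{pmatrix}.$$
The *update on $(x,y,y')$* adds $z$ to $\theta$ and $A_n-A_n^2/2$ to each $\Theta_n$. It then increments $M_J$ once for each $J$ containing $y$ or $y'$. The potential is
$$\Gamma=\|\theta\|^2+\sum_n\operatorname{Tr}(e^{\Theta_n}-I).$$
Let $\Gamma(x,y,y')$ be the value it would take after this update.

> **Algorithm 1** Taxonomy adaptation
>
> 1. On input $x_t$, say that $y$ *beats* $y'$ if $\Gamma(x_t,y,y')>\Gamma(x_t,y',y)$.
> 2. Predict the class that beats all others, or any class if there is none.
> 3. After a mistake, choose $y'\ne y_t$ that $y_t$ does not beat, and update on $(x_t,y_t,y')$.

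After $M$ updates, $\Theta_n$ is supported on the span of at most $4M$ vectors, whose inner products are computed from the kernel. Each round therefore takes time polynomial in $K$ and $m$.

**Lemma 2** *After $M\ge1$ updates, $\|\theta\|^2\le2\Lambda^2M$. For every scale $n$, the sum of the $Z_n$ over these updates has operator norm at most $4\ell\Lambda\sqrt n$.*

**Proof** For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Since $\log\cosh A\preceq A^2/2$,
$$\tfrac12\operatorname{Tr}e^{\Theta+A-A^2/2}+\tfrac12\operatorname{Tr}e^{\Theta-A-A^2/2}\le\operatorname{Tr}e^\Theta .$$
We apply this on a finite-dimensional subspace supporting both operators.

Exchanging $y$ and $y'$ negates $z$ and every $A_n$. So the average of $\Gamma(x,y,y')$ and $\Gamma(x,y',y)$ is at most $\Gamma+\|z\|^2\le\Gamma+2\ell^2$. Step 3 takes the smaller of the two values. Thus $\Gamma\le2\ell^2M$ after $M$ updates.

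Each $\Theta_n$ has at most $4M$ nonzero eigenvalues, and each eigenvalue contributes at least $-1$ to $\Gamma$. Both $\|\theta\|^2$ and $e^{\lambda_{\max}(\Theta_n)}$ are therefore at most $(2\ell^2+4s)M\le2\Lambda^2M$. As $\Lambda\ge3$ and $\ln M\le s-1$, this gives $\lambda_{\max}(\Theta_n)\le2\Lambda-1$.

Write $a=a_y^n$ and $a'=a^n_{y'}$. We have $aa^\top\preceq\ell\operatorname{diag}(a)$, and likewise for $a'$. Hence
$$Z_n^\top Z_n\preceq2\ell^2\operatorname{diag}(a+a'),\qquad Z_nZ_n^\top\preceq2\ell^2\operatorname{diag}(a+a')\otimes I .$$
Each copy takes part in at most $n$ updates, so summing over updates gives $\sum A_n^2\preceq I$. It follows that $\sum A_n\preceq\Theta_n+I/2\preceq2\Lambda I$. The largest eigenvalue of $\sum A_n$ is $\|\sum Z_n\|/(2\ell\sqrt n)$. □

**Theorem 1** *Consider any sequence of $m$ examples, any taxonomy with $r$ blocks, and any weights $W$ on it. Let*
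$$\mathcal L=\sum_{t=1}^m\max\{0,1-g_W(x_t,y_t)\},\qquad C=10^4\Lambda^9(B^2+rb^2).$$
*Then Algorithm 1 makes at most $\mathcal L+\sqrt{C\mathcal L}+C$ mistakes.*

**Proof** Let $M$ be the number of mistakes. If $M<r$, then $M\le C$. Otherwise choose the scale $n$ with $M/r\le n<2M/r$.

At this scale, $J$ has used at most $1+M_J/n$ copies. Summing over the copies used, define
$$\tilde F=\sum_{(J,i)}e_{J,i}\otimes F_J,\qquad\tilde H=\sum_{(J,i)}e_{J,i}h_J^\top .$$
We have $\sum_JM_J\le2\ell M$, and the sum over any disjoint family of intervals is at most $2M$. Lemma 1 and $M/n\le r$ give
$$\|\tilde F\|_F^2\le32\ell^3Q+16\ell^2b^2\cdot2\ell r\le64\ell^3Q,\qquad\|\tilde H\|_F^2\le\ell(2\ell r+2r)\le3\ell^2r .$$

Let $U=\sum e_J\otimes e_{J'}\otimes U_{JJ'}$. For each update $(x_t,y_t,y')$, Lemma 1 and (1) give
$$\langle U,z\rangle+\langle\tilde F\tilde H^\top,Z_n\rangle=\langle\delta(y_t,y'),\Phi(x_t)\rangle\ge g_W(x_t,y_t).$$
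The trace norm of $\tilde F\tilde H^\top$ is at most $\|\tilde F\|_F\|\tilde H\|_F$. Summing over updates, and using Lemma 2 and $rn<2M$,
$$M-\mathcal L\le8\ell^{3/2}\sqrt Q\left(\Lambda\sqrt{2M}+\ell\sqrt{3r}\cdot4\ell\Lambda\sqrt n\right)\le100\Lambda^{9/2}\sqrt{QM}=\sqrt{CM}.$$
Solving for $M$ finishes the proof. □

**Corollary 1** *Run Algorithm 1 on $m$ i.i.d. examples and return its predictor from a uniformly random round. For every taxonomy and weights with expected hinge loss $\eta$, the expected error is at most $\eta+\sqrt{\eta C/m}+C/m$.*

**Proof** The expected error equals $\mathbb EM/m$. Apply Theorem 1 and Jensen's inequality. □

**Corollary 2** *With unlimited computation, $O(\Lambda^9(B^2+1)+r\log K)$ mistakes suffice when $\mathcal L=0$.*

**Proof** An order with exactly $j$ blocks is determined by the list of their first elements, so there are at most $K^j$ such orders. Run Algorithm 1 on each order, with initial weight $(2K)^{-j}$. Predict by weighted plurality, and halve the weight of every run that errs (Littlestone and Warmuth, 1994). The total weight starts at most one, and each of our mistakes multiplies it by at most $3/4$. The run on the competitor's own order obeys Theorem 1 with one block. Comparing its weight with the total gives the bound. □

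## 4. Hierarchy Pruning

### 4.1 A perceptron for all prunings

When only prunings are of interest, the operators $\Theta_n$ can be dropped. Algorithm 1 then becomes a perceptron on the features $z$, and $\|\theta\|^2\le2\ell^2M$.

The disjoint rectangles $L(v)\times\bar L(v)$ each split into at most $8\ell^2$ dyadic rectangles. Placing $w_v$ on each of these gives a vector $U$ with $\|U\|^2\le8\ell^2B^2$ and $\langle U,z\rangle=\langle\delta(y,y'),\Phi(x)\rangle$. So the bound of Theorem 1 holds with $C=16\ell^4B^2$, for all prunings simultaneously. These include the flat and the fully hierarchical classifier.

### 4.2 Returning a pruned taxonomy

**Theorem 2** *Suppose that some pruning of $\mathcal H$ separates a sample of size $m$ with margin one and node norms at most $b$. Given $b$, one can find in time $\operatorname{poly}(K,m,b)$ a pruning and weights with margin one and node norms at most $2Kb$.*

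**Proof** We process internal nodes $u$, starting at the root and using the examples with labels in $L(u)$. Initialize $D$ to the set of all internal nodes of the subtree of $u$. Let $\partial D$ consist of the children of members of $D$ that lie outside $D$.

For $v\in D$, consider vectors $(w_c)_{c\in\partial D}$ of norm at most $b$ and the constraints
$$\langle w_c-w_{c'},\Phi(x)\rangle\ge\mathbb 1[\operatorname{lca}(c,c')=v],\tag{3}$$
one for each example $(x,y)$ with $y\in L(c)$ and each $c'\neq c$. Minimize the largest violation to accuracy $1/(2K)$ by projected subgradient descent. If the value found exceeds $1/(2K)$, remove $v$ and its descendants from $D$. Repeat until every $v\in D$ passes.

Let $D^*$ consist of $u$ and the nodes merged into $u$ when the promised pruning is applied to its subtree. We claim that $D\supseteq D^*$ throughout. The nodes of $\partial D^*$ are siblings in the promised pruning. While $D\supseteq D^*$, copying their weights down to $\partial D$ satisfies (3) for every $v\in D^*$. So no member of $D^*$ fails the test. Since $D^*$ is closed under taking parents up to $u$, none is removed as a descendant either.

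At termination, prune $D\setminus\{u\}$ and add up the $|D|<K$ solutions. The lowest common ancestor of two nodes of $\partial D$ lies in $D$, so the sum has margin at least $1-|D|/(2K)\ge1/2$. Double it, and process the internal nodes of $\partial D$ recursively. □

## 5. The Computational Cost of Moving Nodes

We now take $\Phi$ to be the identity on the unit ball of $\mathbb R^{d'}$.

**Definition 2** *An exponent $\alpha$ is attainable if some randomized polynomial-time learner has the following property. On every distribution separated with margin one on some taxonomy, and given upper bounds $B$ and $b$, it turns $m$ examples into an efficiently evaluable classifier of expected error at most*
$$(B^2+Kb^\alpha)(Kmd')^{o(1)}/m .$$

By Corollary 1, $\alpha=2$ is attainable. Since one may always take $r=K$, replacing $rb^2$ by $rb^\alpha$ in Theorem 1 would make $\alpha$ attainable.

### 5.1 From detection to classification

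A *unit* is a copy of a fixed $q$-regular bipartite multigraph, with a vector $v_e$ of norm at most one on each edge. Its two kinds of vertices are called *tasks* and *guards*. In a *null* unit, the vectors are independent and each has a symmetric distribution. A *team* is a list of $N_1$ units with an efficiently samplable joint law.

The detection problem is to distinguish $N$ independent null units from a team placed at uniformly random positions among $N-N_1$ independent null units. All sizes are polynomial in $q$. To *solve* the problem is to have both error probabilities tend to zero.

Given $N$ input units, we add $\nu-1$ fresh teams, where $\nu N_1\ge N$, and shuffle all units. Every task and guard becomes a class, named by its position. For each edge $e$, draw a uniform sign $\sigma_e$ and form
$$x_e=\tfrac1{\sqrt5}\big(\sigma_ev_e,\ \mathbf 1_{\operatorname{task}(e)}+\mathbf 1_{\operatorname{guard}(e)},\ \mathbf 1_e,\ 1\big),$$
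where $\mathbf 1$ denotes a coordinate vector. The label is the task of $e$ if $\sigma_e=1$, and its guard otherwise. Let $\mathcal D$ be uniform on these $E$ examples, and let $m=\lfloor E/100\rfloor$.

**Lemma 3** *Suppose a polynomial-time learner, given $m$ examples from $\mathcal D$, has expected error $o(1)$ when the input contains a team. Then detection can be solved in polynomial time.*

**Proof** Accept if the learned classifier is correct on at least $3/4$ of the edges of some input unit.

If the input contains a team, then the $\nu$ teams are exchangeable and together hold at least half of the edges. The expected error on the input team is therefore $o(1)$, and we accept with probability $1-o(1)$.

Suppose the input is null. By symmetry, the signs on its edges are uniform and independent of all feature vectors and all other labels. Except with probability $e^{-\Omega(q)}$, the sample contains at most a tenth of the edges of a given input unit. The remaining labels of that unit are independent of the classifier. By Hoeffding's inequality, the unit reaches accuracy $3/4$ with probability $e^{-\Omega(q)}$. A union bound over the input units finishes the proof. □

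**Lemma 4** *Suppose the input contains a team. Suppose the tasks of all $\nu$ teams are partitioned into clusters $c$ of size $\kappa\ge2$, with vectors $u_c$, and their guards are marked good or bad, so that for some $A\ge1$:*

- *$\langle u_c,v_e\rangle\ge1$ whenever the task of $e$ is in $c$ and its guard is good;*
- *$|\langle u_c,v_e\rangle|\le A$ for every cluster $c$ and every edge $e$ of a team.*

*Let $E_0$ count the edges in null units or at bad guards. Then a taxonomy of depth three separates $\mathcal D$ with margin one and*
$$B^2=O\Big(E_0+\sum_c\|u_c\|^2+KA^2\Big),\qquad b^2=O\Big(q+\max_c\|u_c\|^2+\kappa A^2\Big).$$

**Proof** The children of the root are the bad guards, the classes of null units, and one internal node $\rho$. The children of $\rho$ are the clusters and the good guards. The children of a cluster are its tasks. Use the following scores, each linear in $x_e$.

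| Node | Score on $x_e$ |
|---|---|
| $\rho$ | $1$ |
| leaf $y$ under the root | $2\cdot\mathbb 1[e\text{ has label }y]$ |
| cluster $c$ | $\sigma_e\langle u_c,v_e\rangle+(2A+1)\mathbb 1[\operatorname{task}(e)\in c]$ |
| good guard $y$ | $(2A+1)\mathbb 1[\operatorname{guard}(e)=y]$ |
| task $y$ in a cluster | $\mathbb 1[\operatorname{task}(e)=y]$ |

The second row uses the coordinates $\mathbf 1_e$. The decisions at the root and within clusters have margin one.

Consider an example whose label lies under $\rho$. The cluster of its task scores at least $A+1$. Every child of $\rho$ other than this cluster and the example's guard scores at most $A$. If the guard is bad, the label is the task, and its cluster wins with margin one. If the guard is good, the cluster's score minus the guard's is $\sigma_e\langle u_c,v_e\rangle$. This has sign $\sigma_e$ and magnitude at least one. The norms can be read from the table. □

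### 5.2 A polynomial gap under planted clique

**Conjecture** (bipartite planted clique; Brennan and Bresler, 2020) *Let $N$ and $N'$ be polynomially related, $k=o(\sqrt N)$ and $k'=o(\sqrt{N'})$. No polynomial-time algorithm distinguishes a uniform matrix in $\{\pm1\}^{N\times N'}$ from one in which a random $k\times k'$ submatrix is set to $+1$.*

**Theorem 3** *Under this conjecture, no $\alpha<1$ is attainable. Moreover, there are separable problems with $B^2=\tilde O(K)$ and sample sizes $m=\Theta(K^{6/5})$ on which no polynomial-time learner can guarantee error $o(1)$.*

**Proof** Let $\lambda=\lceil\ln q\rceil$. Take $N=q^4\lambda$ rows, of which $N_1=q^2$ are planted. Take $q$ groups of $q\lambda^5$ columns, with $q\lambda^2$ planted columns in all.

A row becomes a unit with one task, one guard and $q$ parallel edges. The vector on edge $e$ is the row, set to zero outside group $e$ and divided by $\sqrt{q\lambda^5}$. Each team is a single cluster, and all guards are good. Let $u_c$ be $\sqrt{q\lambda^5}$ times the indicator of the team's planted columns.

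Take $\nu=q^3$. With probability $1-o(1)$, every team has between $1$ and $2\lambda^2$ planted columns in each group. Lemma 4 then applies with $A=2\lambda^2$ and $\kappa=q^2$. It gives
$$K=\Theta(q^5),\qquad m=\Theta(q^6),\qquad B^2=\tilde O(q^5),\qquad b=\tilde O(q).$$
By Lemma 3, error $o(1)$ would refute the conjecture. An attainable $\alpha<1$ would give such an error. □

By Corollary 2, $\tilde O(K)$ examples suffice for these problems when time is unlimited.

### 5.3 Optimality of the exponent two

In the preceding construction, summing the vectors at a task exposes a correlation with $u_c$. We now use a few bad guards to cancel that correlation. Finding the clusters then seems to require knowing the bad guards, and conversely.

Fix $\varepsilon\in(0,1/2]$. For a large prime $q$, set
$$d=\lceil q^{1+\varepsilon}\rceil,\qquad\varphi=q^{-\varepsilon/8},\qquad a=\frac{\ln q}{\sqrt d},\qquad N=q^5,\qquad N_1=q^2 .$$
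A unit is a complete bipartite graph with $q$ tasks and $q$ guards. Each task carries a $q\times d$ matrix with one row per guard. In a null unit, all entries are independent standard Gaussians.

The units of a team are indexed by the points $p\in\mathbb F_q^2$. Task $j\in\mathbb F_q$ of unit $p$ belongs to the cluster given by the line of slope $j$ through $p$. Thus each cluster has $q$ tasks, and two units share at most one cluster.

Draw $g_c\sim\mathcal N(0,I_d)$ for each cluster. For each unit, draw $\beta_p\in\mathbb R^q$ with independent mean-zero entries, equal to $1$ with probability $1-\varphi$ and to $-(1-\varphi)/\varphi$ otherwise. A task of unit $p$ in cluster $c$ carries
$$a\beta_pg_c^\top+(I-a^2\beta_p\beta_p^\top)^{1/2}\,\Xi,$$
where $\Xi$ is a fresh standard Gaussian matrix. This is well defined because $a^2\|\beta_p\|^2\le a^2q/\varphi^2=o(1)$.

**Hypothesis** *For every $\varepsilon\in(0,1/2]$, this detection problem cannot be solved in polynomial time.*

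**Theorem 4** *Under this hypothesis, no $\alpha<2$ is attainable.*

**Proof** Choose $\varepsilon$ with $\alpha(1+\varepsilon)<2$, and take $\nu=q^4$. Let $v_e$ be the corresponding row divided by $2\sqrt d$, replaced by zero if its norm exceeds one. Call a guard good if its entry of $\beta_p$ is $1$. Put $u_c=4g_c/\ln q$.

A row in cluster $c$ has the form $a\beta g_c+\zeta$. Given the $\beta_p$, the vector $\zeta$ is centered Gaussian, has covariance at most $I$, and is independent of all the $g_{c'}$. With probability $1-o(1)$, at most a $2\varphi$ fraction of the guards are bad, and for all clusters $c'$ and all rows,
$$0.9d\le\|g_{c'}\|^2\le1.1d,\qquad\|\zeta\|^2\le1.1d,\qquad|\langle g_{c'},\zeta\rangle|\le\tfrac14\sqrt d\ln q .$$
On this event no team vector is replaced by zero, and
$$\Big|\langle u_{c'},v_e\rangle-\frac{2\beta\langle g_{c'},g_c\rangle}d\Big|\le\frac12 .$$
So Lemma 4 applies with $A=3/\varphi$ and $\kappa=q$. There are $q^6$ clusters, and
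$$K=\Theta(q^7),\qquad m=\Theta(q^8),\qquad B^2=O(q^{8-\varepsilon/8}),\qquad b^2=O(q^{1+\varepsilon}).$$
Hence $(B^2+Kb^\alpha)/m=q^{-\Omega(1)}$. If $\alpha$ were attainable, Lemma 3 would contradict the hypothesis. □

The next theorem covers, in particular, all polynomials of degree at most $q^{\varepsilon/5}$.

**Theorem 5** *Let $F$ be a sum of functions that are square-integrable under the null law and each depend on at most $q^{\varepsilon/5}$ units. For large $q$,*
$$|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|\le2q^{-1/2}\sqrt{\operatorname{Var}_{\rm null}F}.$$

**Proof** We first show that the likelihood ratio of any $k\le q^{\varepsilon/5}$ distinct team units has second moment at most $2$ under the null.

Stack their matrices. Let $G$ be the adjacency matrix joining distinct tasks of the same cluster, so that $\|G\|\le k$. Let $D_\beta$ be block diagonal, with one column $\beta_p$ for each task of unit $p$. Given $\beta$, the $d$ stacked columns are independent with law $\mathcal N(0,I+C_\beta)$, where
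$$C_\beta=a^2D_\beta GD_\beta^\top,\qquad\|C_\beta\|\le a^2kq/\varphi^2=o(1).$$
Let $\beta'$ be an independent copy of $\beta$. Gaussian integration shows that the second moment equals
$$\mathbb E\det(I-C_\beta C_{\beta'})^{-d/2}=\mathbb E\det(I-Y^2)^{-d/2},\qquad Y=a^2GD_\beta^\top D_{\beta'} .$$
The matrix $D_\beta^\top D_{\beta'}$ is diagonal, with entries $\Delta_p=\langle\beta_p,\beta_p'\rangle$, and again $\|Y\|=o(1)$. Two units share at most one cluster, so $\|Y\|_F^2\le a^4k\sum_p\Delta_p^2$. Also,
$$-\ln\det(I-Y^2)=\sum_{j\ge1}\frac{\operatorname{Tr}Y^{2j}}j\le\frac{\|Y\|_F^2}{1-\|Y\|^2}\le2\|Y\|_F^2 .$$
The $\Delta_p$ are independent. Each is a sum of $q$ independent centered variables bounded by $\varphi^{-2}$, hence is subgaussian with variance proxy $q\varphi^{-4}$. The second moment is therefore at most
$$\prod_p\mathbb E\,e^{da^4k\Delta_p^2}\le(1-2da^4kq\varphi^{-4})^{-k/2}=1+o(1),$$
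because $da^4k^2q\varphi^{-4}\le q^{-\varepsilon/10}\ln^4q$.

Now write $F=\sum_SF_S$ for the orthogonal Hoeffding decomposition over sets $S$ of positions. Only sets with $|S|\le q^{\varepsilon/5}$ occur. Condition on the placement of the team. If $S$ contains a null unit, then $F_S$ has mean zero. Otherwise, which happens with probability at most $(N_1/N)^{|S|}$, Cauchy–Schwarz bounds its mean in absolute value by $\sqrt2\|F_S\|_2$. A second application of Cauchy–Schwarz gives
$$|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|^2\le2\operatorname{Var}_{\rm null}F\,\sum_{k\ge1}\binom Nk\Big(\frac{N_1}N\Big)^{2k}\le2(e^{1/q}-1)\operatorname{Var}_{\rm null}F .$$
Finally, $2(e^{1/q}-1)\le4/q$. □

**Adapting versus building a taxonomy.** With unlimited computation, a given taxonomy saves only logarithmically many examples per class. Under the hypothesis above, an efficient learner without it can need almost $b^2$ examples per class, even when far fewer suffice with it. The difference thus matters when classes have few examples. This worst-case conclusion is consistent with the advantage of given over constructed taxonomies that Babbar et al. observed on collections with many rare categories.

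## 6. Conclusion

One polynomial-time learner competes with every edited version of a taxonomy. Pruning costs only logarithmic factors, and each moved subtree costs $\tilde O(b^2)$ examples. Under the bipartite planted clique conjecture, a polynomial price per move is necessary. Under the Gaussian hypothesis, the exponent two is exact. It remains open to derive that exponent from a standard assumption, and to attain Theorem 1 with a predictor as fast to evaluate as a top-down classifier.
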